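\documentclass[10pt,a4paper]{article}
\usepackage[margin=3.24cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\Mah}{\mathrm M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf The sharp H\"older calmness of matrix Chebyshev and ideal GMRES polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
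This paper determines how far the Chebyshev polynomial and the ideal GMRES polynomial of degree $k$ can move when the matrix is perturbed. We first prove a dimension-free growth inequality involving the Mahler measure, and deduce that these spectral norm problems always satisfy the second-order sufficient condition (SOSC). We then show that both polynomials are pointwise H\"older continuous functions of the matrix, with exponent $2^k/(2^{k+1}-1)$ in the real case and $4^k/(2\cdot4^k-1)$ in the complex case. Both exponents are best possible for every $k$. They are attained by similarity perturbations of matrices whose size is linear in $k$. At a normal matrix, the dependence is either pointwise Lipschitz or of exact order $2/3$.

\medskip
\noindent
{\bf MSC codes:} 90C31, 41A52, 15A60, 65F10
\end{abstract}

\section{Introduction}
Let $\F$ be $\mathbb R$ or $\mathbb C$, let $A\in\F^{n\times n}$, and consider the polynomial approximation problem
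\begin{equation}\label{p}
\begin{array}{cl}
\min\limits_{p\in\cP_k} & \|p(A)\|_2\\
{\rm s.t.} & \nu(p)=1,
\end{array}
\end{equation}
where $k\geq1$, $\cP_k$ is the space of polynomials over $\F$ of degree at most $k$, and $\|\cdot\|_2$ is the spectral norm. We treat two normalizations together:
\[
{\rm (C)}\quad \nu(p)\ \text{is the coefficient of } z^k,\qquad\qquad {\rm (G)}\quad \nu(p)=p(0).
\]
They define the Chebyshev (or ideal Arnoldi) polynomial and the ideal GMRES polynomial of $A$, which are standard tools in the analysis of Krylov subspace methods \cite{GT1994,TT1998,FLT2010,FLT2025}. We call $A$ \emph{admissible} if its minimal polynomial has degree greater than $k$ and, in case (G), $A$ is nonsingular. Admissible matrices form an open set. Greenbaum and Trefethen \cite{GT1994} show that on this set problem (\ref{p}) has a unique solution, which we denote by $p_A$; see \cite{LT2009} for extensions.

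The stability of best approximation of functions has a long history \cite{KP2010}. Freud \cite{Freud1958} proves that real Chebyshev approximation is pointwise Lipschitz continuous in the data. For complex approximation, Newman and Shapiro \cite{NS1963} obtain quadratic growth, which gives the H\"older exponent $1/2$. Bartelt and Swetits \cite{BaSw2008} show that on a finite set the pointwise Lipschitz property survives for complex and vector-valued functions. For operators, Stampfli \cite{St1970} treats case (C) with $k=1$, that is, the nearest scalar to $A$ (see also \cite{QS2020}). His Pythagorean inequality again gives the exponent $1/2$.

In matrix optimization, Ding, Sun and Zhang \cite{DSZ2017} characterize the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) mapping by the SOSC and the strict Robinson constraint qualification (SRCQ). Yin, Chen and Zhang \cite{YCZ2024} study this characterization for the spectral norm, and name the matrix Chebyshev problem as an application. More recent criteria for Lipschitz-type stability are given in \cite{NP2026,ZD2026}. Without the SRCQ, quadratic growth still gives the exponent $1/2$ \cite{BS00}, and a semidefinite program whose solution moves at the rate $\eps^{2/3}$ appears in \cite[Example 4.54]{BS00}.

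The work \cite{YCZ2024} suggests the following question. Which of its two conditions does the matrix Chebyshev problem actually satisfy, and how stable is $p_A$ when one of them fails? We show that the SOSC always holds. Nevertheless, the analogue of Freud's theorem is false, and we find its sharp replacement. Put
\[
\kappa:=\dim_{\mathbb R}\F\in\{1,2\},\qquad \theta_d:=\frac{2^d}{2^{d+1}-1},
\]
so that $\theta_0,\theta_1,\theta_2,\ldots=1,\frac23,\frac47,\ldots$ decreases to $\frac12$. For every admissible $A$ we prove that
\begin{equation}\label{main}
p_B-p_A=O\big(\|B-A\|^{\theta_d}\big)\quad\text{as }B\to A,\qquad d=\min\{\kappa k,\,n-2\}.
\end{equation}
This exponent is best possible whenever $n\geq(5+2\kappa)k+3$. In case (C) with $k=1$ it is best possible for all $n\geq3$. In particular, the sharp pointwise exponent for the nearest scalar to a complex matrix is $4/7$. To our knowledge, no exponent above $1/2$ was known to hold at all admissible matrices, even for $k=1$.

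The upper estimate combines a saddle point argument with Sturm's error bound \cite{Sturm2000}, and the extremal examples contain the chain of constraints that makes his bound sharp (see also \cite[Section 4.5]{DW2017}). Compared to general semidefinite programming, the difficulty is that all the data in (\ref{p}) are powers of one matrix, and only that matrix may be perturbed. We show that this structure forces second-order growth and still permits the worst degeneracy of the multipliers.

The paper is arranged as follows. Section 2 recalls the optimality conditions. Section 3 proves the growth inequality, bounds the degeneracy of the multipliers and constructs matrices that attain the bound. Section 4 establishes (\ref{main}) and its sharpness, and treats normal matrices. Section 5 concludes.

We use the following notation.
\begin{itemize}
\item $Z^*$ is the conjugate transpose of $Z$ and $\|Z\|$ is its Frobenius norm. The vectors $e_i$ are the standard basis vectors. For $\F=\mathbb R$, ``Hermitian'' means symmetric.
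\item A \emph{density matrix} is a Hermitian positive semidefinite matrix over $\F$ of trace one.
\item $|g|$ is the sum of the moduli of the coefficients of a polynomial $g$. The Mahler measure of $g=c\prod_i(z-\zeta_i)$ is $\Mah(g):=|c|\prod_i\max\{1,|\zeta_i|\}$. Thus $|g|\leq2^k\Mah(g)$ on $\cP_k$.
\item In estimates, $C$ and $c$ are positive constants that may change from line to line. They may depend on $A$, on $k$ and on a fixed curve through $A$.
\end{itemize}

\section{Notation and Preliminaries}
\begin{definition}
Let $A$ be admissible. The solution mapping $B\mapsto p_B$ is calm of order $\theta$ at $A$ if $|p_B-p_A|\leq C\|B-A\|^\theta$ for all $B\in\F^{n\times n}$ near $A$. It has exact order $\theta$ at $A$ if, in addition, there is a smooth curve $A_\eps$ with $A_0=A$ such that $|p_{A_\eps}-p_A|\geq c\eps^\theta$ for all small $\eps>0$.
\end{definition}
Exact order $\theta$ excludes calmness of any larger order.

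Denote the optimal value of (\ref{p}) by $\rho_A$, and put $\cL:=\{g\in\cP_k\mid\nu(g)=0\}$. The real dimension of $\cL$ is $\kappa k$. If $A$ is admissible, then $|f|\leq C\|f(B)\|_2$ for all $f\in\cP_k$ and all $B$ near $A$. Hence solutions exist, $\rho_A>0$, and the solutions stay bounded near $A$.

For a density matrix $\Omega$ define
\[
\langle f,g\rangle_\Omega:=\tr\big(\Omega\,g(A)^*f(A)\big),\qquad \|f\|_\Omega:=\langle f,f\rangle_\Omega^{1/2}.
\]
Then $\|f\|_\Omega\leq\|f(A)\|_2$. Equality holds if and only if the range of $\Omega$ lies in the \emph{top space} of $f(A)$, by which we mean the right singular subspace of its largest singular value. The following optimality condition is standard; see \cite[Corollary 7]{FLT2025}.

\begin{proposition}\label{kkt}
Let $A$ be admissible. A feasible $p$ solves (\ref{p}) if and only if there is a density matrix $\Omega$ with $\|p\|_\Omega=\|p(A)\|_2$ and $\langle g,p\rangle_\Omega=0$ for all $g\in\cL$.
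\end{proposition}

We call such an $\Omega$ a \emph{multiplier} and denote the set of multipliers by $\cM(A)$. It is nonempty, convex and compact. For a solution $p$ and a multiplier $\Omega$ we have
\begin{equation}\label{repr}
\langle f,p\rangle_\Omega=\nu(f)\rho_A^2\qquad\forall f\in\cP_k,
\end{equation}
and therefore
\begin{equation}\label{pyth}
\|f\|_\Omega^2=\rho_A^2+\|f-p\|_\Omega^2\qquad\text{for every feasible }f.
\end{equation}
If $\F=\mathbb R$, then (\ref{repr}) extends by linearity to polynomials with complex coefficients.

Let $\cE_0$ be the top space of $X:=p(A)$, and put
\[
H_g:=\tfrac12\big(X^*g(A)+g(A)^*X\big),\qquad g\in\cL.
\]
Since $\cL$ is a subspace over $\F$, the conditions on $\Omega$ in Proposition \ref{kkt} say exactly that
\begin{equation}\label{mult}
{\rm range}\,\Omega\subseteq\cE_0\quad\text{and}\quad\tr(\Omega H_g)=0\quad\forall g\in\cL.
\end{equation}

\section{Variational Analysis of the Polynomial Approximation Problem}
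In this section we first show that the second-order behavior of (\ref{p}) is never degenerate. We then determine how degenerate its multipliers can be.

The next proof combines the multiplication by a power of $z$ used in \cite{GT1994} with the classical reflection of zeros in the unit circle. In case (C) with $k=1$, inequality (\ref{growth}) follows from the Pythagorean inequality of \cite{St1970}.

\begin{proposition}\label{mahler}
Let $A$ be admissible and let $p$ solve (\ref{p}). Suppose that $\|A\|_2\leq1$ in case (C) and that $\|A^{-1}\|_2\leq1$ in case (G). Then every multiplier $\Omega$ satisfies
\begin{equation}\label{mah}
\|g\|_\Omega\geq\rho_A\Mah(g)\qquad\forall g\in\cP_k.
\end{equation}
Consequently, every feasible $f$ satisfies
\begin{equation}\label{growth}
\|f(A)\|_2^2\geq\|p(A)\|_2^2\,\big(1+\Mah(f-p)^2\big).
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{repr}) and the Cauchy-Schwarz inequality, $\|f\|_\Omega\geq\rho_A|\nu(f)|$ for every complex polynomial $f$ of degree at most $k$. For $\zeta\in\mathbb C$ and $x\in\mathbb C^n$, direct expansion gives
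\begin{equation}\label{flip}
\|(A-\zeta I)x\|^2-\|(I-\bar\zeta A)x\|^2=(|\zeta|^2-1)\big(\|x\|^2-\|Ax\|^2\big).
\end{equation}
Let $g=c\prod_{i=1}^j(z-\zeta_i)\neq0$. In case (C), replace each factor with $|\zeta_i|>1$ by $1-\bar\zeta_iz$ and multiply the result by $z^{k-j}$. In case (G), replace each factor with $|\zeta_i|<1$ by $1-\bar\zeta_iz$. In both cases the new polynomial $\tilde g$ has degree at most $k$, and $|\nu(\tilde g)|=\Mah(g)$.

The right-hand side of (\ref{flip}) is nonnegative for each replaced factor, and the factors commute. Hence $\|g(A)x\|\geq\|\tilde g(A)x\|$ for all $x$, so that $\|g\|_\Omega\geq\|\tilde g\|_\Omega\geq\rho_A\Mah(g)$. Finally, (\ref{growth}) follows from (\ref{pyth}) and (\ref{mah}).
\end{proof}

Multiplying $A$ by a positive number rescales the solution and preserves the multipliers. Thus, for every admissible $A$, there is $c>0$ such that
\begin{equation}\label{coercive}
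\|g\|_\Omega\geq c|g|\qquad\forall g\in\cP_k,\ \forall\Omega\in\cM(A).
\end{equation}
Together with (\ref{pyth}), this also gives the uniqueness of $p_A$.

\begin{remark}\rm
The constant in (\ref{growth}) is best possible. Let $A$ be the signed cyclic shift of size $2k$, so that $A^{2k}=-I$. The multiplier $I/(2k)$ shows that $p_A=z^k$ in case (C) and $p_A=1$ in case (G). Equality holds for $f=z^k+s$ and $f=1+sz^k$, respectively, with $s\in\mathbb R$.

Inequality (\ref{growth}) also gives a two-point estimate that is independent of $n$. Let $A$ and $B$ be admissible contractions in case (C), and put $s:=k2^k\|A-B\|_2/\min\{\rho_A,\rho_B\}$. By (\ref{mah}), $\Mah(p_A)\leq1$, so $|p_A|\leq2^k$ and $\|p_A(B)\|_2\leq(1+s)\rho_A$. The same holds with $A$ and $B$ interchanged. Multiplying the two instances of (\ref{growth}) yields $\Mah(p_A-p_B)^2\leq2s+s^2$.
\end{remark}

For $\F=\mathbb R$, problem (\ref{p}) has the form $\min\{\|X\|_2\mid\mathcal BX=b\}$, where $\mathcal B$ is surjective with kernel $\{g(A)\mid g\in\cL\}$. This is a case of the model in \cite{YCZ2024}. Its subgradient multipliers are the matrices $W=X\Omega/\rho_A$ with $\Omega\in\cM(A)$.

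To state the SOSC, choose a singular value decomposition $X=U\Diag(\sigma)V^T$ with $\Omega=V\Diag(\omega)V^T$, and put $\alpha:=\{i\mid\sigma_i=\rho_A\}$. Let $D^s$ and $D^a$ be the symmetric and skew-symmetric parts of $U^TDV$. A direction $D\in\ker\mathcal B$ is critical if $\lambda_{\max}(D^s_{\alpha\alpha})=\tr(W^TD)$. With the sigma term of \cite{Ding2017} (see \cite[Section 3]{YCZ2024}), the SOSC for $W$ requires that
\begin{equation}\label{sosc}
\sum_{i\in\alpha}\omega_i\Bigg(\sum_{j\notin\alpha}\frac{2(D^s_{ji})^2}{\rho_A-\sigma_j}+\sum_{j=1}^n\frac{2(D^a_{ji})^2}{\rho_A+\sigma_j}\Bigg)>0
\end{equation}
for all nonzero critical $D$.

\begin{proposition}\label{auto}
For every admissible real $A$, the SOSC holds for every multiplier.
\end{proposition}
\begin{proof}
Let $D=g(A)$ with $g\in\cL$ be critical. Since $\sum_i\omega_iD^s_{ii}=\tr(W^TD)=0$, the matrix $D^s_{\alpha\alpha}$ is negative semidefinite and its $i$-th column vanishes whenever $\omega_i>0$. If the sum in (\ref{sosc}) is zero, then the entire $i$-th columns of $D^s$ and $D^a$ vanish for these $i$. Hence $\|g\|_\Omega=0$, and $g=0$ by (\ref{coercive}).
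\end{proof}

Thus only the SRCQ can fail in the characterizations of \cite{DSZ2017,YCZ2024}. We return to general $\F$ and measure the degeneracy of (\ref{mult}) by facial reduction.

\begin{definition}\label{sd}
A reduction chain for $A$ is a sequence of subspaces $\cE_0\supsetneq\cE_1\supsetneq\cdots\supsetneq\cE_d$ with the following properties. For $1\leq j\leq d$, there is $g_j\in\cL$ such that the compression of $H_{g_j}$ to $\cE_{j-1}$ is positive semidefinite with kernel $\cE_j$. Moreover, no $H_g$ has a nonzero positive semidefinite compression to $\cE_d$. The singularity degree $d(A)$ is the least length $d$ of such a chain.
\end{definition}

Chains exist because the dimension drops at each step. By (\ref{mult}), the range of every multiplier lies in $\cE_d$, so $\cE_d\neq\{0\}$. Part (iii) below is Sturm's error bound \cite{Sturm2000} in the form that we need. We include a proof that covers both fields.

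\begin{proposition}\label{eb}
Let $A$ be admissible, $p=p_A$, $X=p(A)$ and $d=d(A)$.
\begin{itemize}
\item[(i)] If $X\Omega=\lambda\Omega$ for a multiplier $\Omega$ and a scalar $\lambda$, then we are in case (G) and $p=1$.
\item[(ii)] We have $d\leq\min\{\kappa k,\dim\cE_0-1\}$. If $p\neq1$, then also $d\leq n-2$.
\item[(iii)] Every density matrix $\Omega'$ satisfies $\dist(\Omega',\cM(A))\leq C\xi^{2^{-d}}$, where
\[
\xi:=\big(\rho_A^2-\|p\|^2_{\Omega'}\big)^{1/2}+\max_{g\in\cL,\ |g|\leq1}|\tr(\Omega'H_g)|.
\]
\end{itemize}
\end{proposition}
\begin{proof}
(i) We have $|\lambda|=\rho_A$, and (\ref{repr}) with $f=1$ gives $\bar\lambda=\nu(1)\rho_A^2$. Hence $\nu(1)=1$ and $\rho_A=1$. The constant $1$ is then optimal, so $p=1$.

(ii) Fix a chain of length $d$. The compression of $H_{g_j}$ to $\cE_{l-1}$ is zero for $j<l$ and nonzero for $j=l$. Hence $g_1,\ldots,g_d$ are linearly independent over $\mathbb R$, and $d\leq\kappa k$. Clearly $d\leq\dim\cE_0-1$.

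Suppose that $d=n-1$. Then $\cE_0=\F^n$ and $\dim\cE_d=1$, so $\cM(A)=\{vv^*\}$ for a unit vector $v$. The matrix $Q:=X/\rho_A$ is unitary and commutes with $A$, hence also with $A^*$ and with every $H_g$. Therefore $Qvv^*Q^*$ is a multiplier. It follows that $v$ is an eigenvector of $X$, and $p=1$ by (i).

(iii) Let $\Sigma\succeq0$ have trace at most one and let $\Pi$ be an orthogonal projection. From $\Sigma-\Pi\Sigma\Pi=(I-\Pi)\Sigma+\Pi\Sigma(I-\Pi)$ we obtain
\begin{equation}\label{cut}
\|\Sigma-\Pi\Sigma\Pi\|\leq2\big(\tr((I-\Pi)\Sigma)\big)^{1/2}.
\end{equation}
Let $\Pi_j$ be the orthogonal projection onto $\cE_j$ and put $\Omega_j:=\Pi_j\Omega'\Pi_j$. Note that $\xi$ is bounded. We claim that $\|\Omega'-\Omega_j\|\leq C\xi^{2^{-j}}$. For $j=0$ this follows from (\ref{cut}) and $\rho_A^2I-X^*X\succeq c(I-\Pi_0)$. If it holds for $j-1$, then
\[
c\tr\big((I-\Pi_j)\Omega_{j-1}\big)\leq\tr(\Omega_{j-1}H_{g_j})\leq C\xi^{2^{1-j}},
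\]
and (\ref{cut}) gives the claim for $j$.

By the last condition in Definition \ref{sd} and separation, some multiplier $\Omega^\circ$ is positive definite on $\cE_d$. Consider the affine space of Hermitian matrices of trace one that have range in $\cE_d$ and are orthogonal to all $H_g$. It contains $\Omega^\circ$, and $\Omega_d$ satisfies its equations up to $C\xi^{2^{-d}}$. So it contains a matrix $\widetilde\Omega$ with $\|\widetilde\Omega-\Omega_d\|\leq C\xi^{2^{-d}}$. Let $s$ be a sufficiently large constant multiple of $\xi^{2^{-d}}$. Then $(\widetilde\Omega+s\Omega^\circ)/(1+s)$ is positive semidefinite. It is therefore a multiplier, and it lies within $C\xi^{2^{-d}}$ of $\Omega'$.
\end{proof}

We now construct matrices with highly degenerate multipliers. For the rest of the paper, put
\[
q(z):=z^k,\ \ t:=0\quad\text{in case (C)},\qquad q(z):=2(1-z)^k,\ \ t:=1\quad\text{in case (G)}.
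\]
We will prescribe the matrices $U^*g(A)V$, where $U$ and $V$ consist of singular vectors of $q(A)$. The next proposition lets us do this algebraically first and choose the inner product afterwards.

\begin{proposition}\label{renorm}
Let $A_1\in\F^{n\times n}$ and $V_1,U_1\in\F^{n\times r}$, and put $\ell(g):=U_1^*g(A_1)V_1$ for every polynomial $g$. Suppose that
\begin{equation}\label{compat}
\ell(q)=I,\qquad\ell(q^2)=\ell(1)^*,\qquad\|\ell(1)\|_2<1.
\end{equation}
Then there is a positive definite $S\in\F^{n\times n}$ such that $A:=SA_1S^{-1}$, $V:=SV_1$ and $U:=q(A)V$ satisfy
\[
V^*V=U^*U=I,\qquad q(A)^*U=V,\qquad U^*g(A)V=\ell(g)\quad\forall g,
\]
and $[V\ \ U]$ has full column rank. The matrix $S$ depends continuously on $(A_1,V_1,U_1)$, and $S=I$ if $U_1=q(A_1)V_1$ and $V_1=q(A_1)^*U_1$.
\end{proposition}
\begin{proof}
Put $X_1:=q(A_1)$, $P:=[V_1\ \ X_1V_1]$ and $Q:=[X_1^*U_1\ \ U_1]$. By (\ref{compat}),
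\[
\Gamma:=Q^*P=\begin{pmatrix}I&\ell(1)^*\\ \ell(1)&I\end{pmatrix}
\]
is Hermitian positive definite. Define
\[
\Pi:=I-P\Gamma^{-1}Q^*,\qquad G:=Q\Gamma^{-1}Q^*+\Pi^*\Pi.
\]
Then $\Pi P=0$ and $GP=Q$. If $x^*Gx=0$, then $Q^*x=0$ and $x=\Pi x=0$. So $G$ is positive definite, and we take $S:=G^{1/2}$. This is continuous in the data. If $P=Q$, then $G$ is the sum of two complementary orthogonal projections, and $S=I$.

We have $[V\ \ U]=SP$, whose Gram matrix is $P^*GP=\Gamma$. The equation $GP=Q$ says that $V=S^{-1}X_1^*U_1$ and $U=S^{-1}U_1$. Hence $q(A)^*U=S^{-1}X_1^*U_1=V$ and $U^*g(A)V=\ell(g)$.
\end{proof}

In the following proposition, the coordinates of $\F^{d+1}$ are numbered $0,\ldots,d$.

\begin{proposition}\label{chain}
Let $1\leq d\leq\kappa k$ and $n\geq5k+2d+3$. There exist an admissible $A\in\F^{n\times n}$, a matrix $V\in\F^{n\times(d+1)}$, a number $\eta>0$ and linear functionals $\varphi_1,\ldots,\varphi_d$ on $\cL$ with the following properties, where $U:=q(A)V$.
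\begin{itemize}
\item[(i)] $\|q(A)\|_2=1$, the columns of $V$ form an orthonormal basis of the top space of $q(A)$, and $[V\ \ U]$ has full column rank.
\item[(ii)] $\re\varphi_1,\ldots,\re\varphi_d$ are linearly independent over $\mathbb R$.
\item[(iii)] $U^*g(A)V=\sum_{j=1}^d\varphi_j(g)T_j$ for all $g\in\cL$, where
\[
T_1:=e_1e_1^T,\qquad T_j:=e_je_j^T-\eta\,(e_0e_{j-1}^T+e_{j-1}e_0^T),\quad2\leq j\leq d.
\]
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: the diagonal entries.} We apply Proposition \ref{renorm} with $r=1$ to two kinds of blocks.

For the first block, put $s_0:=0$ in case (C) and $s_0:=1-4^{-1/k}$ in case (G). Then $q(s_0)=\nu(1)/\nu(q)\in\{0,\frac12\}$. Identify $\F^{k+1}$ with $\cP_k$, and let $A_1$ be multiplication by $z$ modulo $(z-s_0)q$. Let $V_1$ be the polynomial $1$ and let $U_1^*$ be the functional $\nu/\nu(q)$. Denote the resulting $\ell$ by $\varphi_0$. Since $qg\equiv g(s_0)q$ for every $g$, the matrix $q(A_1)$ has rank one, $\varphi_0(q)=1$ and $\varphi_0(q^2)=q(s_0)=\varphi_0(1)$. So (\ref{compat}) holds. Note that $\varphi_0$ vanishes on $\cL$.

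For the other blocks, let $s\in\F$ satisfy $0<|q(s)|<1$, and take
\[
A_1=\Diag(s,t),\qquad V_1=(1,1)^T,\qquad U_1^*=\big(1/q(s),\ \overline{q(s)}-1/q(s)\big).
\]
Again $q(A_1)$ has rank one. The resulting functional is
\[
\psi_s(g)=\frac{g(s)-g(t)}{q(s)}+\overline{q(s)}\,g(t).
\]
It satisfies $\psi_s(q)=1$, $\psi_s(q^2)=q(s)$ and $\psi_s(1)=\overline{q(s)}$, so (\ref{compat}) holds.

We claim that the functionals $\re\psi_s$ span the real dual of $\cL$. Suppose that they all vanish at $g=\sum_{m=0}^kb_m(z-t)^m\in\cL$. Write $q=q_k(z-t)^k$, where $q_k$ is real. For $s=t+\tau w$ with $w\in\F$, $|w|=1$ and small $\tau>0$, we have
\[
0=q_k\tau^k\re(b_0\bar w^k)+q_k^{-1}\sum_{m=1}^k\tau^{m-k}\re(b_mw^{m-k}).
\]
The powers of $\tau$ are distinct and $w$ is arbitrary, so $b_0=\cdots=b_{k-1}=0$. Thus $g$ is a multiple of $q$, and $g=0$ because $\nu(q)\neq0$. This proves the claim. Since $d\leq\kappa k$, we can choose $s_1,\ldots,s_d$ such that the functionals $\varphi_j:=\psi_{s_j}$ satisfy (ii).

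Let $\widehat A$, $\widehat V$ and $\widehat U$ be the direct sums of the matrices that Proposition \ref{renorm} produces for $s_0,\ldots,s_d$. The size of $\widehat A$ is $k+1+2d$. Each block of $q(\widehat A)$ has rank one and has $1$ as a singular value. Hence
\[
q(\widehat A)=\widehat U\widehat V^*,\qquad\widehat U^*g(\widehat A)\widehat V=\Diag\big(\varphi_0(g),\ldots,\varphi_d(g)\big).
\]

\emph{Step 2: the off-diagonal entries.} Choose a linear mapping $a:\cP_{2k}\to\F^{d+1}$ such that
\[
a(g)=-\sum_{j=2}^d\varphi_j(g)e_{j-1}\quad(g\in\cL),\qquad a(q)=0,\qquad a(q^2)=\overline{a(1)}.
\]
This is possible because the first two conditions define $a$ on $\cP_k=\cL\oplus\F q$, while $q^2\notin\cP_k$. The mapping $K(g):=a(g)e_0^T+e_0a(g)^T$ then satisfies $K(q)=0$ and $K(q^2)=K(1)^*$.

Let $N$ be the nilpotent Jordan block of size $2k+1$, with cyclic vector $y$. Put $J:=tI+\beta N$, where $\beta>0$ is so small that $\|q(J)\|_2<1$. The mapping $g\mapsto g(J)y$ is an isomorphism from $\cP_{2k}$ onto $\F^{2k+1}$. So there is a matrix $R$ with $a(g)=Rg(J)y$, and on $\cP_{2k}$ we have
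\[
K(g)=U_2^*\,g(J\oplus J^T)\,V_2,\qquad V_2:=\begin{pmatrix}ye_0^T\\ R^T\end{pmatrix},\quad U_2^*:=\big(R\ \ \ e_0y^T\big).
\]

\emph{Step 3: assembly.} For $\eta\geq0$ put
\[
A_1:=\widehat A\oplus(J\oplus J^T)\oplus tI_{n-5k-2d-3},\qquad
V_1:=\begin{pmatrix}\widehat V\\ \sqrt\eta\,V_2\\0\end{pmatrix},\qquad
U_1:=\begin{pmatrix}\widehat U\\ \sqrt\eta\,U_2\\0\end{pmatrix}.
\]
Then $\ell=\Diag(\varphi_0,\ldots,\varphi_d)+\eta K$ on $\cP_{2k}$, and (\ref{compat}) holds for small $\eta$. Proposition \ref{renorm} gives $A$ and $V$ satisfying (iii), with $S\to I$ as $\eta\to0$.

The matrix $q(A_1)$ has exactly $d+1$ singular values equal to $1$, and the others are smaller. By continuity, $q(A)$ has at most $d+1$ singular values in $[1,\infty)$ when $\eta>0$ is small. The columns of $V$ are $d+1$ orthonormal singular vectors of $q(A)$ for the singular value $1$. This proves (i).

Finally, $(z-s_0)q$ divides the minimal polynomial of $A$. In case (G), every eigenvalue $\lambda$ of $A$ satisfies $|q(\lambda)|<1<q(0)$, so $A$ is nonsingular. Hence $A$ is admissible.
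\end{proof}

\section{The Sharp H\"older Calmness}
We first bound the change of $p_A$ in terms of $d(A)$, and then give a criterion for this bound to be attained.

\begin{theorem}\label{upper}
Let $A$ be admissible and let $d\geq d(A)$. For all $B$ near $A$ and all $\Omega'\in\cM(B)$,
\[
|p_B-p_A|\leq C\|B-A\|^{\theta_d},\qquad\dist(\Omega',\cM(A))\leq C\|B-A\|^{2\theta_d-1}.
\]
If $p_A=1$, then the solution mapping is calm of order $1$ at $A$.
\end{theorem}
\begin{proof}
Put $p:=p_A$, $p':=p_B$, $\eps:=\|B-A\|$ and $\delta:=|p'-p|$. Let $\Omega$ be the point of $\cM(A)$ nearest to $\Omega'$. The seminorms $\|\cdot\|_\Omega$ and $\|\cdot\|_{\Omega'}$ below are both formed with $A$. Define
\[
\gamma:=\rho_A^2-\|p\|_{\Omega'}^2\geq0,\qquad\Delta(f):=f(B)^*f(B)-f(A)^*f(A).
\]
The matrix $\Delta(f)$ is quadratic in the coefficients of $f$, with matrix coefficients of size $O(\eps)$. Since $p'$ is bounded,
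\begin{equation}\label{Delta}
\|\Delta(p)\|\leq C\eps,\qquad\|\Delta(p')-\Delta(p)\|\leq C\eps\delta.
\end{equation}
We also have
\begin{equation}\label{saddle}
\|p'\|_\Omega^2+\tr(\Omega\Delta(p'))\ \leq\ \rho_B^2\ \leq\ \rho_A^2-\gamma+\tr(\Omega'\Delta(p)).
\end{equation}
Indeed, the left-hand side is $\tr(\Omega\,p'(B)^*p'(B))\leq\|p'(B)\|_2^2$. The right-hand side is $\tr(\Omega'p(B)^*p(B))$, which is at least $\rho_B^2$ by (\ref{pyth}) applied to $B$.

By (\ref{pyth}) and (\ref{coercive}), $\|p'\|^2_\Omega\geq\rho_A^2+c\delta^2$. Therefore
\begin{equation}\label{key}
c\delta^2+\gamma\leq\tr\big((\Omega'-\Omega)\Delta(p)\big)+C\eps\delta.
\end{equation}
If $p=1$, then $\Delta(p)=0$, and (\ref{key}) gives $\delta\leq C\eps$.

In general, put $h:=\delta+\gamma^{1/2}+\eps$, which is bounded. Since $\tr(\Omega'p'(B)^*g(B))=0$ for $g\in\cL$, we have $|\tr(\Omega'H_g)|\leq C(\delta+\eps)|g|$. Proposition \ref{eb}(iii) now gives $\|\Omega'-\Omega\|\leq Ch^{2^{-d}}$. Together with (\ref{Delta}) and (\ref{key}), this yields
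\[
h^2\leq C\eps\big(h^{2^{-d}}+h\big)\leq C\eps h^{2^{-d}}.
\]
As $\theta_d=1/(2-2^{-d})$, we obtain $h\leq C\eps^{\theta_d}$. Both estimates follow, because $2^{-d}\theta_d=2\theta_d-1$.
\end{proof}

\begin{theorem}\label{lower}
Let $A$ be admissible, $p=p_A$ and $d\geq\max\{1,d(A)\}$. Let $A_\eps$ be a smooth curve with $A_0=A$, and put
\[
Z:=\frac{\rm d}{{\rm d}\eps}\,p(A_\eps)^*p(A_\eps)\Big|_{\eps=0}.
\]
Suppose that $\tr(\Omega Z)=0$ for all $\Omega\in\cM(A)$. Suppose also that for small $\tau>0$ there are vectors $v_\tau\in\cE_0$, with $\|v_\tau\|\to1$ as $\tau\downarrow0$, such that
\begin{equation}\label{curve}
v_\tau^*Zv_\tau\geq c\tau,\qquad|v_\tau^*H_gv_\tau|\leq C\tau^{2^d}|g|\quad\forall g\in\cL.
\end{equation}
Then the solution mapping has exact order $\theta_d$ at $A$, and this order is attained along $A_\eps$.
\end{theorem}
\begin{proof}
We may assume that $\|v_\tau\|=1$. Take $B=A_\eps$, so that $\|B-A\|\leq C\eps$, and define $p'$, $\delta$, $\Delta$, $\Omega'$ and $\Omega$ as in the preceding proof. Write $\theta:=\theta_d$. We have $\Delta(p)=\eps Z+O(\eps^2)$ and $\tr(\Omega Z)=0$. Hence (\ref{saddle}) and Theorem \ref{upper} give
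\[
\rho_B^2\leq\rho_A^2+\eps\tr\big((\Omega'-\Omega)Z\big)+C\eps^2\leq\rho_A^2+C\eps^{2\theta}.
\]
On the other hand, by (\ref{Delta}),
\begin{align*}
\rho_B^2\geq\|p'(B)v_\tau\|^2&=\|p'(A)v_\tau\|^2+v_\tau^*\Delta(p')v_\tau\\
&\geq\rho_A^2+2v_\tau^*H_{p'-p}v_\tau+\eps v_\tau^*Zv_\tau-C(\eps^2+\eps\delta).
\end{align*}
Theorem \ref{upper} implies that $\eps^2+\eps\delta\leq C\eps^{2\theta}$. Comparing the two bounds and using (\ref{curve}), we find a constant $C_1$ such that
\[
\eps\tau\leq C_1\big(\delta\tau^{2^d}+\eps^{2\theta}\big)
\]
for all small $\eps$ and $\tau$. Choose $\tau:=2C_1\eps^{2\theta-1}$. Then $\delta\tau^{2^d}\geq\eps^{2\theta}$. Since $2^d(2\theta-1)=\theta$, we conclude that $\delta\geq c\eps^\theta$.
\end{proof}

For a normal matrix, (\ref{p}) is a scalar approximation problem on a finite set, which is the setting of the Lipschitz theorem in \cite{BaSw2008}. The next result describes exactly what happens when nonnormal perturbations are allowed. The excluded case $p_A=1$ is covered by Theorem \ref{upper}.

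\begin{theorem}\label{normal}
Let $\F=\mathbb C$, let $A$ be normal and admissible, and let $p=p_A\neq1$. Let $\Lambda$ be the set of eigenvalues $\lambda$ with $|p(\lambda)|=\rho_A$. If there are weights $\mu_\lambda>0$, $\lambda\in\Lambda$, such that
\begin{equation}\label{weights}
\sum_{\lambda\in\Lambda}\mu_\lambda\,g(\lambda)\overline{p(\lambda)}=0\qquad\forall g\in\cL,
\end{equation}
then the solution mapping is calm of order $1$ at $A$. Otherwise it has exact order $2/3$. Such weights always exist if $A$ is Hermitian.
\end{theorem}
\begin{proof}
We may assume that $A=\Diag(\lambda_1,\ldots,\lambda_n)$, so every $H_g$ is diagonal. Put $I_0:=\{i\mid\lambda_i\in\Lambda\}$, and let $\mathcal T\subseteq\mathbb R^{I_0}$ be the subspace of the vectors $((H_g)_{ii})_{i\in I_0}$ with $g\in\cL$. By Tucker's theorem \cite{Tucker1956}, a subspace and its orthogonal complement contain nonnegative vectors whose supports partition the index set. So there are $\mu\geq0$ in $\mathcal T^\perp$, with support $I_1$, and $g_1\in\cL$ such that $(H_{g_1})_{ii}$ is zero on $I_1$ and positive on $I_0\setminus I_1$.

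By (\ref{mult}), every multiplier vanishes outside the rows and columns in $I_1$. In particular $I_1\neq\emptyset$. After normalizing $\mu$ and extending it by zeros, $\Diag(\mu)$ is a multiplier. Positive weights satisfying (\ref{weights}) exist if and only if $I_1=I_0$. In that case $\Diag(\mu)$ is positive definite on $\cE_0$, so $d(A)=0$ and Theorem \ref{upper} applies.

Suppose that there is $j\in I_0\setminus I_1$. Then $g_1$ gives a reduction chain of length one. By Proposition \ref{eb}(i), $p$ is not constant on $\{\lambda_i\mid i\in I_1\}$. Choose $i\in I_1$ with $p(\lambda_i)\neq p(\lambda_j)$, and put
\[
A_\eps:=(I+\eps we_ie_j^*)A(I-\eps we_ie_j^*),\qquad w:=\Big(\overline{p(\lambda_i)}\,\big(p(\lambda_j)-p(\lambda_i)\big)\Big)^{-1}.
\]
This is a similarity transformation, and $Z=e_ie_j^*+e_je_i^*$ is orthogonal to every multiplier. The vectors $v_\tau:=\sum_{l\in I_1}\sqrt{\mu_l}\,e_l+\tau e_j$ satisfy $v_\tau^*Zv_\tau=2\sqrt{\mu_i}\,\tau$ and $v_\tau^*H_gv_\tau=\tau^2(H_g)_{jj}$. Theorem \ref{lower} with $d=1$ gives exact order $2/3$.

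Finally, let $A$ be Hermitian. Then $p$ is real by uniqueness. Replacing the coefficients of $g_1$ by their real parts does not change $H_{g_1}$, so we may assume that $(H_{g_1})_{ii}=g_1(\lambda_i)p(\lambda_i)$. Hence $\|g_1\|_{\Diag(\mu)}=0$. By (\ref{coercive}), $g_1=0$, and so $I_1=I_0$.
\end{proof}

For example, in case (C) with $k=1$, the matrix $\Diag(1,-1,\mathrm i)$ has $p_A=z$. Condition (\ref{weights}) forces the weight of $\mathrm i$ to vanish, so the exact order is $2/3$.

We can now prove the main result.

\begin{theorem}\label{th1}
The following statements hold for $\F=\mathbb R$ and $\F=\mathbb C$.
\begin{itemize}
\item[(a)] In both cases (C) and (G), the solution mapping is calm of order $\theta_{\min\{\kappa k,n-2\}}$ at every admissible $A\in\F^{n\times n}$.
\item[(b)] In both cases, if $1\leq d\leq\kappa k$ and $n\geq5k+2d+3$, then there is an admissible $A\in\F^{n\times n}$ at which the exact order is $\theta_d$. Its multiplier is unique, and the order is attained along a curve of matrices similar to $A$. In particular, the order in (a) is best possible if $n\geq(5+2\kappa)k+3$.
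\item[(c)] In case (C) with $k=1$, the order in (a) is best possible for every $n\geq3$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{upper} and Proposition \ref{eb}(ii).

To prove (b), take the data of Proposition \ref{chain} and put $p:=q/\nu(q)$. The density matrices with range in the top space of $p(A)$ are the matrices $V\Sigma V^*$, where $\Sigma$ is a density matrix of size $d+1$. For $g\in\cL$,
\begin{equation}\label{constraints}
\nu(q)\tr(V\Sigma V^*H_g)=\sum_{j=1}^d\tr(\Sigma T_j)\re\varphi_j(g).
\end{equation}
By Proposition \ref{chain}(ii), this vanishes for all $g\in\cL$ if and only if
\[
\Sigma_{11}=0,\qquad\Sigma_{jj}=2\eta\re\Sigma_{0,j-1},\quad2\leq j\leq d.
\]
A zero diagonal entry of $\Sigma$ forces the corresponding row and column to vanish. So, by induction, the only solution is $\Sigma=e_0e_0^T$. Proposition \ref{kkt} shows that $p=p_A$ and $\cM(A)=\{Ve_0e_0^TV^*\}$. Moreover, $d(A)\leq\dim\cE_0-1=d$.

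Since $[V\ \ U]$ has full column rank, there is a Hermitian $Y$ with $V^*YV=0$ and $U^*YU=e_0e_d^T+e_de_0^T$. Put $A_\eps:=(I+\eps Y)A(I+\eps Y)^{-1}$. The derivative of $q(A_\eps)$ at $\eps=0$ is $Yq(A)-q(A)Y$. Using $q(A)V=U$ and $q(A)^*U=V$, we obtain
\[
\nu(q)^2\,V^*ZV=2(U^*YU-V^*YV)=2(e_0e_d^T+e_de_0^T).
\]
Thus $Z$ is orthogonal to the multiplier. Let $v_\tau:=Vx$, where
\[
x_0:=1,\qquad x_d:=\tau,\qquad x_{j-1}:=\frac{x_j^2}{2\eta}\quad(j=d,\ldots,2).
\]
Then $x^TT_jx=0$ for $j\geq2$, and $x^TT_1x=x_1^2=O(\tau^{2^d})$. Also $\|v_\tau\|\to1$ and $v_\tau^*Zv_\tau=4\tau/\nu(q)^2$. By (\ref{constraints}), the estimates (\ref{curve}) hold, and Theorem \ref{lower} proves (b).

To prove (c), put $b:=1/\sqrt2$ and consider
\[
A^{(3)}:=\begin{pmatrix}0&0&0\\1&0&0\\0&0&1\end{pmatrix},\qquad
A^{(4)}:=\begin{pmatrix}0&b&0&0\\-b&1/2&0&0\\b&1/2&0&0\\0&0&0&\mathrm i\end{pmatrix}.
\]
In each matrix the nonzero columns are orthonormal. So the norms equal $1$, and the top spaces are ${\rm span}\{e_1,e_3\}$ and ${\rm span}\{e_1,e_2,e_4\}$. For $p=z$, the orthogonality condition in Proposition \ref{kkt} is $\tr(\Omega A)=0$. For density matrices with range in the respective top spaces,
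\[
\tr(\Omega A^{(3)})=\Omega_{33},\qquad\tr(\Omega A^{(4)})=\tfrac12\Omega_{22}+\mathrm i\,(2b\im\Omega_{21}+\Omega_{44}).
\]
In both examples, therefore, $p_A=z$ and the only multiplier is $e_1e_1^*$. Proposition \ref{eb}(ii) gives $d(A^{(3)})\leq1$ and $d(A^{(4)})\leq2$.

For the curve $A^{(3)}+\eps e_3e_1^*$ we have $Z=e_1e_3^*+e_3e_1^*$. The vector $v_\tau=e_1+\tau e_3$ satisfies $v_\tau^*Zv_\tau=2\tau$ and $v_\tau^*A^{(3)}v_\tau=\tau^2$. Theorem \ref{lower} gives exact order $2/3$ over either field.

For the curve $A^{(4)}+\mathrm i\eps e_4e_1^*$ we have $Z=e_1e_4^*+e_4e_1^*$. The vector $v_\tau=e_1-\mathrm ib\tau^2e_2+\tau e_4$ satisfies $v_\tau^*Zv_\tau=2\tau$ and $v_\tau^*A^{(4)}v_\tau=\tau^4/4$. Theorem \ref{lower} gives exact order $4/7$ over $\mathbb C$. Adding a zero diagonal block changes neither argument, so (c) follows.
\end{proof}

\begin{remark}\rm
We have $\theta_d-\frac12=1/(2^{d+2}-2)$. Apply (a), and apply (b) with $k=\lfloor(n-3)/(5+2\kappa)\rfloor$ and $d=\kappa k$. It follows that the best order valid for all degrees and all admissible $n\times n$ matrices is $\frac12+2^{-\Theta(n)}$. By Proposition \ref{auto}, the real examples in (b) satisfy the SOSC, and their primal and dual solutions are unique.
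\end{remark}

\section{Conclusion}
For the Chebyshev and ideal GMRES polynomials of a matrix, second-order growth holds automatically. Any loss of calmness comes from the multipliers, and its worst possible size is fixed by the degree and the field. The sharp order is $2^k/(2^{k+1}-1)$ for real matrices of size $n\geq7k+3$, and $4^k/(2\cdot4^k-1)$ for complex matrices of size $n\geq9k+3$. For smaller $n$ the estimate (\ref{main}) remains valid, but we have not determined whether it is sharp outside the case covered by Theorem \ref{th1}(c). We also do not know whether exact orders below $1$ other than the numbers $\theta_d$ can occur.

\end{document}
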